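# The Time per Node of Lagrangian Bounding for Multiplicative Programs with the 0-1 Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuno's branch-and-bound algorithm minimizes a product of $m$ affine functions of disjoint sets of variables under a 0-1 knapsack constraint. With $n$ variables, it spends $O(n)$ operations on a Lagrangian bound at each node. We study how far this can be reduced. Let $\kappa=\min\{m,\sqrt n\}$. For polynomially bounded integer data, after almost linear preprocessing, the bound with the best multiplier can be maintained in $\kappa\,n^{o(1)}$ operations per fixed or released variable. In two models, no valid bound at least as tight as Kuno's can be maintained much faster on worst-case sequences of subproblems. First, for $m\le n/2$, deterministic real-number procedures that accept arbitrary changes of the constant terms need $\Omega(\kappa)$ operations per request, whatever their preprocessing. Second, if variables are only fixed and released and $m$ is a fixed power of $n$, time $O(\kappa^{1-\varepsilon})$ after polynomial preprocessing would refute the online matrix-vector multiplication conjecture.

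**Key words:** Multiplicative programming, 0-1 knapsack problem, branch-and-bound algorithm, Lagrangian relaxation, dynamic data structure, complexity lower bound.

## 1. Introduction

The subject of this paper is the nonlinear 0-1 knapsack problem

$$
(\mathrm P)\quad\left|\begin{array}{ll}\text{minimize}& z=\displaystyle\prod_{i=1}^m\Big(\sum_{j\in N_i}c_jx_j+d_i\Big)\\ \text{subject to}&\displaystyle\sum_{j\in N}a_jx_j\ge b\\ & x_j\in\{0,1\},\quad j\in N=\{1,\dots,n\}.\end{array}\right.
$$

The data are positive integers with $\sum_j a_j\ge b$, and the nonempty sets $N_1,\dots,N_m$ partition $N$. We write

$$
\kappa=\min\{m,\sqrt n\},\qquad U=\max_i\Big(d_i+\sum_{j\in N_i}c_j\Big).
$$

The symbol $\tilde O$ hides powers of $\log n$. A *step* is an arithmetic operation, a comparison or an evaluation of the logarithm.

Kuno [9] solved (P) by branch and bound. His bounding procedure takes a multiplier from a linear programming relaxation and then solves a Lagrangian relaxation factor by factor, scanning the variables in sorted order. (A similar scan is used for square-root costs in [13].) This takes $O(n)$ steps per node, and we know of no faster way to obtain a bound of the same quality. Yet consecutive nodes of a depth-first search differ in one variable. For the linear knapsack problem, a tree of partial sums updates the linear programming bound in $O(\log n)$ steps. For (P), the corresponding object is a planar convex hull for each factor. The dynamic hull structures known to us change one point at a time [5, 11] or add piecewise affine functions to a range of ordinates [14]. They do not apply directly, because fixing one variable moves many points by a shift *inside* the logarithm.

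In this paper, we give upper and lower bounds on the time per node which agree up to lower-order factors. Section 2 recalls Kuno's bound and constructs subproblems on which it is exact. In Section 3, we maintain the bound with the *best* multiplier in $\tilde O(\kappa)$ steps per node under Kuno's branching rule, and in $(\kappa+\log U)n^{o(1)}$ steps under any choice of branching variables. For fixed $m$ and Kuno's rule, linear time thus becomes polylogarithmic.

In Section 4, we show that the factor $\kappa$ is needed for every valid bound at least as tight as Kuno's. For $m\le n/2$, this holds unconditionally for deterministic real-number procedures which, like his, accept arbitrary real constant terms. For small integer data, polynomial preprocessing and $m=\lceil n^\gamma\rceil$, it holds up to a factor $\kappa^{\varepsilon}$ under the online matrix-vector multiplication conjecture [8].

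## 2. Relaxations

Let each $N_i$ be sorted once and for all in nondecreasing order of $c_j/a_j$. Fixing some variables and taking natural logarithms, we obtain a subproblem

$$
(\mathrm Q)\quad\left|\begin{array}{ll}\text{minimize}& w=\displaystyle\sum_{i=1}^m\log\Big(\sum_{j\in F_i}c_jx_j+\hat d_i\Big)\\ \text{subject to}&\displaystyle\sum_{j\in F}a_jx_j\ge\hat b\\ & x_j\in\{0,1\},\quad j\in F.\end{array}\right.
$$

Here $F$ is the set of free variables, $F_i=F\cap N_i$, and the constants $\hat d_i$ and $\hat b$ absorb the variables fixed at one. Let $\hat w$ be the optimal value of (Q), and let $\sigma=\sum_{j\in F}a_j-\hat b$. A bound is asked for only when $\hat b>0$ and $\sigma\ge0$.

### 2.1. The Lagrangian bound

Let $n_i=|F_i|$. For $h=0,\dots,n_i$, let $A_{ih}$ be the total weight of the first $h$ variables of $F_i$, and let $Y_{ih}$ be their total cost plus $\hat d_i$. Define

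$$
\begin{aligned}
p_i&=\max\{h\mid A_{ih}\le\max\{0,A_{in_i}-\sigma\}\},& l_i&=Y_{ip_i},\\
q_i&=\min\{h\mid A_{ih}\ge\min\{\hat b,A_{in_i}\}\},& u_i&=Y_{iq_i},
\end{aligned}\tag{2.1}
$$

and

$$
g_i(\lambda;p,q)=\min_{p\le h\le q}(\log Y_{ih}-\lambda A_{ih}),\qquad
w'(\lambda)=\lambda\hat b+\sum_{i=1}^m g_i(\lambda;p_i,q_i).\tag{2.2}
$$

Kuno [9, Lemma 2.2 and (3.6)] showed that the $i$th factor of an optimal solution lies in $[l_i,u_i]$, and that $w'(\lambda)$ is the value of the Lagrangian relaxation of (Q) with these restrictions added. Hence $w'(\lambda)\le\hat w$ for all $\lambda\ge0$.

His multiplier is chosen as follows. Let $\theta_i=\log(u_i/l_i)/(u_i-l_i)$, read as $1/l_i$ if $l_i=u_i$. Arrange all free variables in nondecreasing order of $\theta_ic_j/a_j$, where $j\in F_i$. Then $\bar\lambda$ is the ratio of the variable at which the accumulated weight first reaches $\hat b$. We have

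$$
w'(\bar\lambda)\le w^*:=\max_{\lambda\ge0}w'(\lambda)\le\hat w.\tag{2.3}
$$

### 2.2. Bounding procedures

A *bounding procedure* preprocesses an instance of (P) and then serves the following requests, each before it sees the next:

- FIX: fix a given free variable at a given value, zero or one.
- FREE: release a given fixed variable.
- BOUND: return some number in $[w'(\bar\lambda),\hat w]$.

A depth-first search makes at most three requests per node. We call a sequence of requests *ordered* if the fixed variables of each $N_i$ always form an initial segment of $N_i$. Kuno's algorithm branches on a free variable of least ratio $\theta_ic_j/a_j$, so its requests are ordered when ties are broken by position.

For the lower bounds on time, we replace BOUND by a weaker request:

- PRUNE($w^\circ$): answer *yes* if $w'(\bar\lambda)\ge w^\circ$, answer *no* if $\hat w<w^\circ$, and answer arbitrarily otherwise.

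It can be served by one BOUND and one comparison.

### 2.3. Subproblems on which the bound is exact

Let $k\ge8$ be a multiple of four, and put

$$
D=8k^3,\qquad I=\{3k/4+1,\dots,k-1\},\qquad r=|I|=k/4-1.
$$

Take a matrix $M=(M_{it})$, with $1\le i\le k$ and $t\in I$, whose entries lie in $[0,1]$. Set $M_{ih}=0$ for $h\notin I$, and define

$$
c_{ih}=4h+M_{ih}-M_{i,h-1}\in[4h-1,4h+1],\qquad h=1,\dots,k.\tag{2.4}
$$

**Lemma 2.1.** *Suppose that, for each $i\le k$, the set $F_i$ consists of $k$ variables of weight one with costs (2.4), and $\hat d_i\in[D,D+1]$. Suppose also that $F_i=\emptyset$ for $i>k$, and that $\hat b=tk$ with $t\in I$. Then*

$$
w'(\bar\lambda)=\hat w=\sum_{i\le k}\log\big(\hat d_i+2t(t+1)+M_{it}\big)+\sum_{i>k}\log\hat d_i.\tag{2.5}
$$

*Proof:* Let $i\le k$. Since $\hat b\ge k$ and $\sigma\ge k$, we have $p_i=0$ and $q_i=k$. Every $Y_{ih}$ lies in $[D,D+4k^2]$. Therefore both $\theta_ic_{ih}$ and $\Delta_{ih}=\log(Y_{ih}/Y_{i,h-1})$ lie in

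$$
J_h=\Big[\frac{4h-1}{D+4k^2},\ \frac{4h+1}{D}\Big].
$$

For $h<k$ we have $4k^2(4h+1)<2D$, so $J_h$ lies strictly to the left of $J_{h+1}$. It follows that $\bar\lambda=\max_{i\le k}\theta_ic_{it}\in J_t$. Hence $\Delta_{ih}<\bar\lambda$ for $h<t$, and $\Delta_{ih}>\bar\lambda$ for $h>t$.

For $h=t$, the inequality $t\ge3k/4+1$ gives

$$
2Y_{i,t-1}-l_i-u_i=\sum_{h<t}c_{ih}-\sum_{h\ge t}c_{ih}\ge4t(t-1)-2k(k+1)-k>0.
$$

Moreover, $\theta_i$ is the mean of the convex function $1/y$ over $[l_i,u_i]$, so $\theta_i\ge2/(l_i+u_i)$. Thus

$$
\Delta_{it}\le c_{it}/Y_{i,t-1}\le\theta_ic_{it}\le\bar\lambda.
$$

At $\lambda=\bar\lambda$, the minimum in (2.2) is therefore attained at $h=t$ for every $i\le k$. The terms in $\bar\lambda$ cancel, leaving the right-hand side of (2.5). This is also the value of the feasible solution that takes the first $t$ variables of each $F_i$, so it equals $\hat w$. □

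On these subproblems, all bounding procedures must give the same answers.

## 3. The algorithm

We will evaluate $w'$ by routines that use $\lambda$ in a restricted way. A *probe* is a comparison "$\lambda\ge\mu$?" with a number $\mu$ already computed. A *routine* is an algorithm that has access to $\lambda\in\mathbb R$ only through probes. The following is a form of Megiddo's parametric search [10].

**Lemma 3.1.** *Let $\lambda^*$ be an unknown real number. Suppose that we can decide whether $\lambda\ge\lambda^*$ by running $s$ independent routines of at most $T$ steps each, and combining their outputs with $O(s)$ steps and $O(1)$ probes. Then $\lambda^*$ can be found in $O(sT^2\log 2s)$ steps.*

*Proof:* Simulate the decision for a value of $\lambda$ just below $\lambda^*$. A probe has the answer yes exactly when $\mu<\lambda^*$, which we can determine by running the whole decision at $\mu$. In each round, advance all routines to their next probes, sort the probed numbers, and locate $\lambda^*$ among them by binary search. There are $O(T)$ rounds of $O(sT\log2s)$ steps each.

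Let $\mu^+$ be the least probed number that is at least $\lambda^*$, or $\infty$ if there is none. Any $\lambda\in[\lambda^*,\mu^+)$ would follow the simulated run and receive a wrong answer. Hence $\mu^+=\lambda^*$. □

The *right tangent* of a piecewise affine function at $\lambda$ is the affine function that agrees with it on some interval $[\lambda,\lambda+\epsilon)$. Right tangents of sums and differences are obtained termwise.

### 3.1. A single factor

Consider a sequence of pairs $(A_h,C_h)$ with $A_h$ strictly increasing and $C_h\ge0$. For an *offset* $\delta>0$, each pair defines the line

$$
\lambda\longmapsto\log(\delta+C_h)-\lambda A_h.\tag{3.1}
$$

The *winner* at $(\delta,\lambda)$ is the last pair minimizing (3.1). Equivalently, it is the unique minimizer at $\lambda+\epsilon$ for all small $\epsilon>0$. Its line is the right tangent of the minimum, and the winner among two pairs is found with one probe. A pair is *exposed* at $\delta$ if it is the unique minimizer for some $\lambda\in\mathbb R$.

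The next lemma lets one table serve all offsets. It expresses the decreasing absolute risk aversion of the logarithm, in the sense of Pratt [12].

**Lemma 3.2.** *A pair exposed at $\delta$ is exposed at every $\delta'>\delta$.*

*Proof:* Put $z_j=\log(\delta+C_j)$. Then $\log(\delta'+C_j)=\varphi(z_j)$, where $\varphi(z)=\log(e^z+\delta'-\delta)$ is convex and has a positive derivative. If pair $h$ is the unique minimizer at $(\delta,\lambda)$, then for $j\ne h$,

$$
\varphi(z_j)-\varphi(z_h)\ge\varphi'(z_h)(z_j-z_h)>\varphi'(z_h)\lambda(A_j-A_h).
$$

So it is the unique minimizer at $(\delta',\varphi'(z_h)\lambda)$. □

**Lemma 3.3.** *Let the sequence be cut into $s$ nonempty consecutive pieces, and let $1\le U'\le U$ be an integer. Suppose that each piece has a routine of at most $T$ steps which finds its winner for any integer offset in $[1,U']$. Then, in $O(sT^2\log U+s\log2s)$ steps, we can prepare such a routine of $O((T+\log2s)\log2s)$ steps for the whole sequence.*

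*Proof:* For a given offset, let $V_e(\lambda)$ be the minimum of (3.1) over piece $e$. If $e<f$, then $V_e-V_f$ is piecewise affine with positive slopes, so it has a unique zero $\mu(e,f)$. We can decide whether $\lambda\ge\mu(e,f)$ by finding the two winners and making one probe. By Lemma 3.1, we can compute $\mu(e,f)$ in $O(T^2)$ steps.

For three pieces $e^-<e<e^+$, consider the inequality

$$
\mu(e^-,e)<\mu(e,e^+).\tag{3.2}
$$

It holds exactly when piece $e$ contains a pair exposed in the union of these three pieces. By Lemma 3.2, it persists as $\delta$ increases.

Put all pieces in a linked list. The *key* of an interior piece is the least integer $\delta\in[1,U']$ for which (3.2) holds with its current neighbors, or $U'+1$ if there is none. It is found by bisection. Using a heap, repeatedly delete an interior piece of largest key and recompute the keys of its neighbors. When piece $e$ is deleted, let $\tau_e$ be the least key that any piece, including $e$, has had at its deletion so far. Give the two end pieces $\tau_e=1$. Only $O(s)$ keys are computed, which gives the preparation time.

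Now fix an integer $\delta\in[1,U']$, and consider the first moment at which no key in the list exceeds $\delta$. At that moment the list is

$$
H(\delta)=\{e\mid\tau_e\le\delta\}.
$$

Each piece deleted earlier violated (3.2) at $\delta$, so that $V_e\ge\min\{V_{e^-},V_{e^+}\}$ everywhere. The minimum over $H(\delta)$ therefore equals the minimum over all pieces. Moreover, the numbers $\mu(e,f)$ for consecutive members of $H(\delta)$ increase strictly. Consequently, for consecutive members $e<f$, the winner lies in piece $f$ or later if $\lambda\ge\mu(e,f)$, and in piece $e$ or earlier otherwise.

We can thus locate the winning piece by binary search over $1,\dots,s$. The members of $H(\delta)$ on either side of a given position are found in $O(\log2s)$ steps from a binary tree of range minima of the $\tau_e$. Each search step then calls the routines of these two pieces, and one final call gives the winner. □

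From now on, $\rho$ stands for a quantity of order $\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$.

**Lemma 3.4.** *We can maintain, for all $i$, routines that compute $p_i$ and $q_i$ and the right tangent of $g_i(\lambda;p,q)$ for any given $p\le q$, at the following costs.*

(a) *For ordered requests: $\tilde O(n\log U)$ steps of preprocessing, and $\tilde O(1)$ steps per FIX, FREE or run of a routine.*

(b) *For arbitrary requests: $n\rho\log U$ steps of preprocessing, $\rho\log U$ steps per FIX or FREE, and $\rho$ steps per run of a routine.*

*Proof:* Build a balanced tree whose leaves are the variables of $N_i$ in order. Each node $v$ stores the number, total weight and total cost $c(v)$ of its free variables. These totals give $p_i$ and $q_i$ by a descent from the root. Let $\Sigma_v$ be the sequence of nonempty partial sums of the pairs $(a_j,c_j)$ over the free variables under $v$.

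Treat the index $h=0$ separately. The other indices in $[p,q]$ correspond to an interval of leaves, which we cover by maximal subtrees. For such a subtree $v$, the lines in (2.2) are those of $\Sigma_v$, apart from a common multiple of $\lambda$. The offset is $\hat d_i$ plus the cost of the free variables preceding $v$, which is an integer in $[1,U-c(v)]$. It therefore suffices to find the winner of each nonempty $\Sigma_v$ for these offsets.

(a) Use a binary tree. At every node, with all variables free, apply Lemma 3.3 with single pairs as pieces. Since $F_i$ is always a final segment of $N_i$, the $O(\log n)$ covering subtrees contain only free variables. The tables never need to be changed.

(b) Use a tree of degree at most $B$, where $\log B=\Theta(\sqrt{\log n\log\log n})$, and height $L=O(\sqrt{\log n/\log\log n})$. At a node $v$, take as pieces the children that contain free variables. A child $v'$ is queried with offset $\delta$ plus the free cost of its earlier siblings. This is at most $U-c(v')$ whenever $\delta\le U-c(v)$, so Lemma 3.3 applies recursively. The resulting routines take

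$$
T\le(O(\log B))^{L+2}=\rho
$$

steps, and an interval is covered by $O(BL)$ subtrees.

The table at $v$ depends only on the variables under $v$. A FIX or FREE therefore requires rebuilding only the tables on one path, from the leaf upward. This takes $O(LBT^2\log U+LB\log B)=\rho\log U$ steps. Building all $O(n)$ tables takes $n\rho\log U$ steps. □

### 3.2. Many small factors

If $m>\sqrt n$, we cannot visit every factor. In that case, pack the sets with $|N_i|\le\sqrt n$ into $O(\sqrt n)$ *bundles* of at most $2\sqrt n$ variables each. Fewer than $\sqrt n$ sets remain outside the bundles.

The difficulty is that one request may change $p_i$ or $q_i$ for every $i$. We separate the two restrictions by defining

$$
\tilde g_i(\lambda)=g_i(\lambda;0,q_i)+g_i(\lambda;p_i,n_i)-g_i(\lambda;0,n_i).\tag{3.3}
$$

**Lemma 3.5.** *We have $\tilde g_i=g_i(\cdot\,;p_i,q_i)$ unless $F_i$ carries more than half of the weight of $F$. For each bundle, a table independent of $\hat b$ and $\sigma$ can be built in $\tilde O(\sqrt n)$ steps, with which a routine of $\tilde O(1)$ steps finds the right tangent of the sum of $\tilde g_i$ over the bundle.*

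*Proof:* The equality is clear if $p_i=0$ or $q_i=n_i$. Otherwise, (2.1) gives $A_{in_i}>\sigma$ and $A_{in_i}>\hat b$. Hence $2A_{in_i}>\sum_{j\in F}a_j$.

For the second assertion, consider the lower convex hull of the points $(A_{ih},\log Y_{ih})$, $0\le h\le q$. Writing its edge vectors as $(\alpha,\beta)$, we have

$$
g_i(\lambda;0,q)=\log Y_{i0}+\sum_{(\alpha,\beta):\ \lambda\ge\beta/\alpha}(\beta-\lambda\alpha).
$$

The usual left-to-right hull scan creates at most $n_i$ edges as $q$ grows, and each survives for an interval of values of $q$. By (2.1), each edge therefore belongs to the hull with $q=q_i$ for an interval of values of $\hat b$. This interval depends only on factor $i$.

Store the intervals of the whole bundle in a segment tree [3]. At each tree node, sort the edges by slope and store their partial sums. Given $\hat b$, the right tangent of $\sum_i g_i(\lambda;0,q_i)$ is then obtained from $O(\log n)$ binary searches by probes.

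The second term of (3.3) is handled by a right-to-left scan, with intervals of $\sigma$ and the formula

$$
g_i(\lambda;p,n_i)=\log Y_{in_i}-\lambda A_{in_i}-\sum_{(\alpha,\beta):\ \lambda<\beta/\alpha}(\beta-\lambda\alpha).
$$

The third term is the first with $\hat b=\infty$. □

### 3.3. Description of the bounding procedure

We keep the factors in a heap ordered by free weight. If $m\le\sqrt n$, there are no bundles.

```
procedure PREPROCESS;
begin
  for i = 1, ..., m do sort N_i and build its tree (Lemma 3.4);
  if m > sqrt(n) then form the bundles and their tables (Lemma 3.5)
end;

procedure FIX/FREE(j);   {j belongs to N_i}
begin
  update the constants of (Q), the heap and the tree of N_i;
  if N_i is in a bundle then rebuild the table of that bundle
end;

procedure BOUND;
begin
  take one routine for each bundle and each unbundled factor;
  if the heaviest factor is in a bundle then
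    add a routine for its correction, using (3.3) and Lemma 3.4;
  find the least maximizer of w' on [0, infinity) by Lemma 3.1;
  return the value of w' there
end;
```

**Theorem 3.6.** *This deterministic procedure answers each BOUND with $w^*$.*

(a) *On ordered requests, it takes $\tilde O(n\log U)$ steps of preprocessing and $\tilde O(\kappa)$ steps per request in the worst case.*

(b) *On arbitrary requests, it takes $n\rho\log U$ steps of preprocessing and $(\kappa+\log U)\rho$ steps per request in the worst case.*

*Proof:* The costs of PREPROCESS and FIX/FREE follow from Lemmas 3.4 and 3.5. The correction for the heaviest factor is $g_i(\lambda;p_i,q_i)-\tilde g_i(\lambda)$, which needs four runs of its routine. Thus $O(\kappa)$ routines together give the right tangent of $w'$.

The function $w'$ is concave and piecewise affine. Its last slope is $\hat b-\sum_iA_{iq_i}$, which is nonpositive by (2.1). So it has a least maximizer $\lambda^*$ on $[0,\infty)$. We have $\lambda\ge\lambda^*$ exactly when $\lambda\ge0$ and the right tangent at $\lambda$ has nonpositive slope. Lemma 3.1 now gives the stated times. □

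Two variants will be needed for comparison with the next section.

*Real constant terms.* In case (a), integrality is used only to tabulate the numbers $\tau_e$. If preprocessing is unrestricted, we may instead store, for each pair, the infimum of the offsets at which it is exposed. Being exposed is an open condition, so by Lemma 3.2 the pair is exposed exactly above this infimum. The procedure then also handles the replacement of $\hat b$ or of one $\hat d_i$ by any positive real number, still in $\tilde O(\kappa)$ steps per request.

*Finite precision.* Suppose that all data are bounded by a polynomial in $n$. Apart from integer comparisons, the procedure compares only numbers $\log(y/y')/\alpha$ with polynomially bounded positive integers $y,y',\alpha$. By the lower bound for linear forms in logarithms [2], two such numbers are equal or differ by at least $\exp(-O(\log^3n))$. Each comparison is therefore decided with polylogarithmically many bits. Hence Theorem 3.6 holds on a word RAM, with $w^*$ returned to within $n^{-c}$ for any fixed $c$.

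## 4. Limits on the running time

Throughout this section, $m\le n/2$ and $\kappa$ is sufficiently large. Let $k$ be the largest multiple of four not exceeding $\kappa/2$, and let $D$, $I$ and $r$ be as in Section 2.3. Thus $r=\Theta(\kappa)$.

Our constructions use at most $k+1<m$ factors and at most $2k^2\le n/2$ variables. The remaining variables have unit data, fill the remaining factors, and are fixed at zero at the outset. Those factors have $d_i=1$ and contribute nothing to (2.5).

### 4.1. Real constant terms

A *real procedure* is a deterministic procedure that serves FIX, FREE and PRUNE, and also

- SET: replace $\hat b$ or one $\hat d_i$ by a given positive real number.

It computes with $+,-,\times,\div,\log,\exp$ and comparisons, each counted as one step. Real numbers affect its control flow and memory addresses only through comparisons. Its preprocessing is unrestricted, and may store any amount of real data depending on the instance. Kuno's procedure is a real procedure with $O(n)$ steps per request. The first variant above is one with $\tilde O(\kappa)$ steps per ordered request.

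We will count the stored parameters that a computation must read. This idea goes back to the lower bounds of Motzkin and Belaga for polynomial evaluation with preprocessing (see [4, Chapter 5]); related bounds for dynamic algebraic problems appear in [7].

To accommodate logarithms and yes/no answers, we use *definable* sets, that is, sets given by first-order formulas over $(\mathbb R,+,\times,<,\exp)$. This structure is o-minimal [15]. Hence definable sets have a dimension, and the following facts hold [6, Chapters 3 and 4]:

- A countable definable set is finite.
- Projection does not increase dimension, and preserves it if all fibers are finite.
- A definable subset of $\mathbb R^s$ of dimension less than $s$ is nowhere dense.

**Theorem 4.1.** *For $m\le n/2$ and $\kappa$ sufficiently large, there is an instance of (P) with the following property. For every real procedure, there are arbitrarily long ordered sequences of requests on which it averages $\Omega(\kappa)$ steps per request.*

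*Proof:* Take $k$ factors with the variables of Lemma 2.1, with $d_i=D$ and $b=k^2$. The matrix $M\in(0,1)^{kr}$ will be chosen below. Let $E=(D,D+1)^k$.

A *round* with input $(\delta,\omega)\in E\times\mathbb R^I$ first sets $\hat d_i=\delta_i$ for all $i\le k$. Then, for each $t\in I$, it sets $\hat b=tk$ and requests PRUNE($\omega_t$). It has $k+2r<3k/2$ requests. By Lemma 2.1, the answer for $t$ must be yes exactly when

$$
\omega_t\le W^M_t(\delta):=\sum_{i=1}^k\log\big(\delta_i+2t(t+1)+M_{it}\big).\tag{4.1}
$$

*Choice of $M$.* Let $T=kr/2-1$. Consider a computation path that completes a round within $T$ steps. It is described by two things:

- a vector $\xi\in\mathbb R^{2T}$, listing those operands that are constants or were stored before the round;
- a *shape* $\pi$, recording the operations, the outcomes of the comparisons, and which input, earlier result or coordinate of $\xi$ each operand is.

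There are finitely many shapes, and the list of shapes does not depend on the procedure. Let $Z_\pi(\xi)$ be the closure in $E\times\mathbb R^I$ of the set of inputs that follow the path.

Let $R_\pi$ be the set of pairs $(\xi,M)$ for which there is a nonempty open box $E'\subseteq E$ with

$$
W_t^M(\delta)=\max\{\omega_t\mid(\delta,\omega)\in Z_\pi(\xi)\}\qquad\text{for all }\delta\in E',\ t\in I.\tag{4.2}
$$

This set is definable. Fix $\xi$. If the boxes of two matrices $M$ and $M'$ meet, then $W^M=W^{M'}$ on an open set. Differentiating (4.1) with respect to each $\delta_i$ gives $M=M'$. Distinct matrices thus have disjoint boxes, so the fiber of $R_\pi$ over $\xi$ is countable, and hence finite.

It follows that $\dim R_\pi\le2T<kr$. The projection of $R_\pi$ onto the space of matrices is therefore nowhere dense. Choose a rational $M$ outside all of these finitely many projections.

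*Every round can be made expensive.* Consider any real procedure in any state reached before a round. Suppose that the inputs it finishes within $T$ steps are dense in $E\times\mathbb R^I$.

Every point $(\delta,W^M(\delta))$ is then a limit of such inputs that satisfy all inequalities (4.1) strictly. There are only finitely many paths of at most $T$ steps from the given state. Hence the graph of $W^M$ is covered by finitely many sets $Z_\pi(\xi)$ belonging to paths on which all answers are yes. These sets are closed, so one of them contains the graph over some open box $E'$.

By correctness and continuity, all points of this set satisfy (4.1) for every $t$. Therefore (4.2) holds, contrary to the choice of $M$.

So, from every state, a nonempty open set of inputs forces at least $kr/2$ steps in the next round. Choosing such an input round after round forces at least $r/3$ steps per request in the long run.

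Finally, multiply the costs and constants of the first $k$ factors by a common denominator $\Lambda$ to obtain integer data. A procedure for the scaled instance serves the original rounds with one extra step per request: multiply $\delta_i$ by $\Lambda$, or add $k\log\Lambda$ to $\omega_t$. The bound $\Omega(\kappa)$ is preserved. □

### 4.2. Small integer data

A procedure might avoid Theorem 4.1 by using the fact that $\hat d_i$ changes only through FIX and FREE. We show that this cannot help much unless a standard conjecture fails.

In *online matrix-vector multiplication* (OMv), we are given an $R\times R$ Boolean matrix and then $R$ Boolean vectors. Each Boolean product must be reported before the next vector arrives. The OMv conjecture [8, Conjecture 1.1] states that no algorithm does this in time $O(R^{3-\varepsilon})$, for any $\varepsilon>0$, with error probability at most $1/3$. Certain hinted variants have recently been refuted [1]. We use only the original conjecture, which to our knowledge remains open.

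**Theorem 4.2.** *Assume the OMv conjecture. Fix $\varepsilon>0$ and a rational $\gamma\in(0,1)$. For instances with $m=\lceil n^\gamma\rceil$ and all data at most $n^{3/2}$, no word-RAM procedure with polynomial preprocessing serves FIX, FREE and PRUNE in amortized time $O(\kappa^{1-\varepsilon})$. This holds even if*

- *the requests are ordered, and variables are released in the reverse order of fixing;*
- *each answer need only be correct with probability $2/3$; and*
- *yes is required only when $w'(\bar\lambda)\ge w^\circ+n^{-4}$, and no only when $\hat w<w^\circ-n^{-4}$.*

*Proof:* Suppose that such a procedure exists, with $\varepsilon<1$. Let $M$ be a 0-1 matrix indexed as in Section 2.3. Take $k$ factors with the variables of Lemma 2.1 and $d_i=D$. Add to each of them a *switch*, a variable of cost and weight one; it comes first in the sorted order. Factor $k+1$ has constant term one and *control* variables of cost one, whose weights are the powers of two not exceeding $k^2$. Let $b=k^2+k$. All data are at most $8k^3\le n^{3/2}$.

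Given $v\in\{0,1\}^k$, fix switch $i$ at $v_i$ for each $i$. Write $|v|=\sum_iv_i$. For each $t\in I$, do the following.

1. Fix all control variables, in sorted order, so that those at one have total weight $b-|v|-tk\in[0,k^2]$. Now $\hat b=tk$.
2. Make one PRUNE request, as described below.
3. Release the control variables in reverse order.

Finally release the switches in reverse order. This makes $O(k\log k)$ requests in all.

At step 2, let $\chi$ be the number of control variables at one, and put

$$
y=D+2t(t+1),\qquad s_t=\sum_iM_{it},\qquad \nu_t=\sum_iM_{it}v_i.
$$

For $i\le k$, the $i$th factor in (2.5) is $y+v_i+M_{it}$. It equals $y+2$ for $\nu_t$ indices, $y+1$ for $|v|+s_t-2\nu_t$ indices, and $y$ for the rest. Therefore

$$
w'(\bar\lambda)=\hat w=K+\nu_t\log\Big(1-\frac1{(y+1)^2}\Big),
$$

where

$$
K=\log(1+\chi)+(k-|v|-s_t)\log y+(|v|+s_t)\log(y+1).
$$

Since $y+1\le9k^3$ and $k\le\sqrt n/2$, we have $(y+1)^2\le2n^3$. Thus $\hat w=K$ if $\nu_t=0$, and $\hat w\le K-1/(2n^3)$ otherwise.

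With the sums $s_t$ computed in advance, we can find in polylogarithmic time an $O(\log n)$-bit number $w^\circ$ within $n^{-4}$ of $K-1/(4n^3)$. For $n>8$, the request PRUNE($w^\circ$) then tells whether $\nu_t=0$. Padding with zeros, we can in this way multiply a fixed $r\times r$ Boolean matrix by vectors arriving online.

It remains to absorb the preprocessing, which we do by the blocking argument of [8]. Let it take time $O(n^c)$, where $c\ge2$ is an integer. Given an OMv instance of order $R$, choose $n=\lfloor R^{1/c}\rfloor$, so that $r=R^{\Omega(1)}$. Cut the matrix into $O((R/r)^2)$ blocks of order $r$. Each block, including its initial fixings, processes all $R$ vectors in time

$$
O(n^c)+\tilde O\big((n+Rk)\kappa^{1-\varepsilon}\big)=\tilde O(Rr^{2-\varepsilon}).
$$

Taking majorities over $O(\log R)$ independent copies makes all answers correct with probability at least $2/3$. Combining the block products takes time $O(R^3/r)$. The total is $\tilde O(R^3r^{-\varepsilon})$, which contradicts the conjecture. □

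Together with the variants of Theorem 3.6, these results determine the time per request in both models. For real procedures on ordered requests with $m\le n/2$, it is $\min\{m,\sqrt n\}$ up to powers of $\log n$. For polynomially bounded integer data with $m=\lceil n^\gamma\rceil$, its exponent is $\min\{\gamma,1/2\}$ under the OMv conjecture, whether or not the requests are ordered. The hard sequences of subproblems are chosen by an adversary, and we do not claim that a particular search strategy generates them. The results also leave open the cost of bounds appreciably weaker than Kuno's.
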